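# Minimax-Optimal Batch Model-Free Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a linear reward can be recovered from $n$ demonstrations through the expert's policy gradient. For a policy with $d$ parameters and a reward with $q$ features, Ramponi et al. (2020) bound the expected error of Σ-GIRL by $4\sqrt{dq}\,\varepsilon$, where $\varepsilon\propto n^{-1/2}$ is the noise-to-signal ratio of the estimated Jacobian. We show that, for all $n\ge 3(q+1)$, the minimax error is of order
$$\min\{1,\ \sqrt q\,\varepsilon+\sqrt{dq}\,\varepsilon^2\}.$$
The upper bound needs only second moments, allows arbitrary unknown correlations, and contains no logarithm and no condition number. We also determine the optimal dependence on the confidence level. A small constant error requires order $\sqrt{dq}$ trajectories, whereas Σ-GIRL needs order $dq$ in the worst case. The optimal estimator takes time exponential in $q$. A variant based on one polynomial-size convex program loses only a factor $\log^{3/2}(2q)$.

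## 1 Introduction

Inverse Reinforcement Learning (IRL, Ng and Russell, 2000) explains an observed behavior by a reward function for which that behavior is optimal. In many applications the demonstrations are all that is available: the dynamics are unknown and no new trajectory can be collected. Gradient-based methods suit this *batch model-free* setting. The policy gradient of an optimal expert is zero, so the weights of a linear reward form a null vector of a Jacobian that can be estimated from the demonstrations (Pirotta and Restelli, 2016).

Since the batch cannot be enlarged, it matters how many demonstrations are needed. Ramponi et al. (2020) proved a finite-sample bound for their algorithm Σ-GIRL under a weak assumption, namely that the Jacobian estimate has a finite, known covariance. Their bound grows with the square root of the number of policy parameters, which can be far larger than the number of weights to be recovered. The bound also fails to improve when several experts with the same intention are pooled. Sharper rates are known for singular vectors under independent sub-Gaussian noise (Cai and Zhang, 2018), but the entries of a policy gradient estimate are strongly dependent and can be heavy-tailed.

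This paper determines the optimal rate under the second-moment assumption alone. We first introduce *Instrumented Gradient Inverse Reinforcement Learning* (I-GIRL), which does not need the covariance. Wherever the earlier bound is informative, ours is smaller by a factor of order $\sqrt d$. We then prove matching lower bounds, show that Σ-GIRL itself cannot attain the new rate, and give a convex variant that nearly attains it (Section 4). For experts that share an intention, the error vanishes as their number grows, even with a fixed number of trajectories per expert (Section 5). Section 6 discusses earlier work and the origin of our tools. All proofs are in Appendix A.

## 2 Preliminaries

**Markov Decision Processes without Reward** An agent acts in a process $(\mathcal S,\mathcal A,P,\gamma,\mu)$ with a differentiable policy $\pi_\theta$, $\theta\in\mathbb R^d$. Given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^q$ with $q\ge2$, its feature expectations are $\psi(\theta)=\mathbb E_{\pi_\theta}\sum_j\gamma^j\phi(S_j,A_j)$.

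**Inverse Reinforcement Learning** Rewards have the form $\omega^T\phi$, where $\omega$ lies in the simplex $\mathcal W=\{\omega\in\mathbb R^q_+:\mathbf 1^T\omega=1\}$. The expert's parameter $\theta^E$ maximizes $(\omega^E)^T\psi(\theta)$. We wish to estimate $\omega^E$ from $n$ independent expert trajectories.

**Notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius and nuclear norms, and $s_j(\cdot)$ for the $j$-th largest singular value. The symbols $C$ and $c$ denote positive universal constants, which may change from line to line.

## 3 Gradient-based approaches to IRL

Let $G=\nabla_\theta\psi(\theta^E)\in\mathbb R^{d\times q}$. Optimality of the expert gives $G\omega^E=0$. Standard estimators such as REINFORCE (Williams, 1992) produce one unbiased estimate $X_i$ of $G$ per trajectory. We assume the following throughout.

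**Assumption 3.1.** *The matrices $X_1,\dots,X_n$ are i.i.d. with mean $G$ and covariance $\Sigma=\mathrm{Cov}[\mathrm{vec}\,X_1]$. Moreover $\|\Sigma\|\le\sigma^2$ and $s_{q-1}(G)\ge s$ for some $\sigma,s>0$, and $G\omega^E=0$ with $\omega^E\in\mathcal W$.*

In particular $d\ge q-1$. We set
$$\varepsilon=\frac{\sigma}{s\sqrt n},\qquad \rho=\sqrt q\,\varepsilon+\sqrt{dq}\,\varepsilon^2 .$$

**Σ-Gradient Inverse Reinforcement Learning** Let $\bar X$ be the sample mean. Σ-GIRL returns a minimizer $\widehat\omega_\Sigma$ over $\mathcal W$ of
$$(\bar X\omega)^T\big[(\omega\otimes I_d)^T\Sigma(\omega\otimes I_d)\big]^{-1}(\bar X\omega).\tag{1}$$
If the true $\Sigma$ is supplied and the fitted Jacobian has rank $q-1$, Theorem 4.2 of Ramponi et al. (2020) states that
$$\mathbb E\|\widehat\omega_\Sigma-\omega^E\|\le 4\sqrt{dq}\,\varepsilon.\tag{2}$$

## 4 Instrumented Gradient Inverse Reinforcement Learning

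The system $G\omega=0$ has $d$ equations, but $q-1$ good linear combinations of them determine $\omega^E$. I-GIRL learns a matrix $Z$ of such combinations, called an *instrument*, and solves $Z^TG\omega=0$ on fresh data. A weak correlation between $Z$ and $G$ suffices, so $G$ never has to be estimated accurately.

Two obstacles arise. First, with only two moments, a few trajectories can spoil the instrument. We therefore search over subsets of the data. Second, a small angle does not imply a small error on the simplex. For example, $e_1$ and $\frac12(1,\frac1{q-1},\dots,\frac1{q-1})$ form an angle of order $q^{-1/2}$ but are at distance at least $1/2$. The sum of the coordinates of the null vector must be estimated as accurately as the whole vector, and this calls for a bias correction of high order.

Fix an integer $\ell\ge1$, which sets the confidence level. Let $L=\lceil\log_4q\rceil$ and $k=\max\{q,\ell\}$. From disjoint blocks of the $X_i$, form

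- block means $Y_1,\dots,Y_k$ and $Y'_1,\dots,Y'_k$, each of $\lfloor n/(3k)\rfloor$ terms;
- $\ell$ groups of $L$ further block means, each of $\lfloor n/(3\ell L)\rfloor$ terms.

Let $p=\min\{d,q\}$. Fix $1/4$-nets $\mathcal N_p$ and $\mathcal N_q$ of the unit spheres of $\mathbb R^p$ and $\mathbb R^q$, with at most $9^p$ and $9^q$ points.

**Algorithm 1 (I-GIRL)**

1. *Candidates.* For each nonempty $S\subseteq[k]$, choose $Z_S\in\mathbb R^{d\times p}$ with orthonormal columns whose range contains that of $\sum_{i\in S}Y_i$.

2. *Validation.* For each $S$, compute
$$\widehat M_S\in\arg\min_{M}\ \max_{a\in\mathcal N_p,\,b\in\mathcal N_q}\big|a^TMb-\operatorname{median}_{i\le k}\,a^TZ_S^TY'_ib\big|.$$
Let $(Z,\widehat M)$ be the pair $(Z_S,\widehat M_S)$ with the largest $s_{q-1}(\widehat M_S)$.

3. *Bias correction.* Truncate the singular value decomposition of $\widehat M$ to rank $q-1$. Let $P$ be the pseudoinverse of the truncation and $x$ a unit null vector of it. For each group $Y''_1,\dots,Y''_L$, put $A_i=P(\widehat M-Z^TY''_i)$ and compute
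$$x+\sum_{j=1}^L\frac{(L-j)!}{L!}\sum_{i_1,\dots,i_j\text{ distinct}}A_{i_1}\cdots A_{i_j}x.\tag{3}$$

4. *Output.* Let $\|h\|_\circ^2=\|h\|^2+(\mathbf 1^Th)^2$. Among the $\ell$ vectors (3), let $\widehat y$ be the center of the smallest $\|\cdot\|_\circ$-ball that contains more than $\ell/2$ of them. Return the Euclidean projection $\widehat\omega$ of $\widehat y/(\mathbf 1^T\widehat y)$ onto $\mathcal W$.

Ties are broken by a fixed measurable rule. If $s_{q-1}(\widehat M)=0$ or $\mathbf 1^T\widehat y=0$, the algorithm returns $e_1$. It uses none of $\Sigma$, $\sigma$ and $s$. Its cost is linear in $n$ and $d$ and exponential in $k$.

### 4.1 Theoretical Analysis

Our main result bounds the error of I-GIRL in probability and in expectation.

**Theorem 4.1.** *If $n\ge3\max\{q,\ell L\}$, then for every $t\ge2$,*
$$\mathbb P\big(\|\widehat\omega-\omega^E\|>Ct^2\sqrt\ell\,\rho\big)\le3t^{-\ell}.$$
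*In particular, with $\ell=3$ and any $n\ge3(q+1)$,*
$$\boxed{\ \mathbb E\|\widehat\omega-\omega^E\|\le C\left(\sqrt{\frac{q\,\sigma^2}{s^2n}}+\frac{\sqrt{dq}\,\sigma^2}{s^2n}\right).\ }$$
*With $\ell=\lceil\log_2(3/\delta)\rceil$ and $\delta\le1/2$, the error is at most $C\rho\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$.*

If the right side of (2) is below the diameter $\sqrt2$ of $\mathcal W$, then $\rho\le2\sqrt q\,\varepsilon$. In that regime the dependence on $d$ disappears altogether.

The condition $n\ge 3(q+1)$ costs nothing when $q\ge3$ and the $X_i$ have rank at most one, as for plain REINFORCE. In that case, for smaller $n$, the bound (2) exceeds $\sqrt2$ and every estimator satisfies the boxed bound (Appendix A.3).

The next result shows that both terms of $\rho$, and the dependence on $\delta$, are necessary.

**Theorem 4.2.** *Let $q\ge2$, $d\ge q-1$, $n\ge1$, $\sigma,s>0$ and $0<\delta\le1/16$. For every estimator there is an instance of Assumption 3.1 on which, with probability at least $\delta$,*
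$$\|\widehat\omega-\omega^E\|\ge c\min\big\{1,\rho\sqrt{\log(1/\delta)}\big\}.$$
*This holds within each of the following classes.*

*(a) Gaussian $X_i$ with known covariance $\Sigma=\sigma^2I$.*

*(b) If $\sigma\ge4s$: finite MDPs with a known, optimal softmax expert, where the $X_i$ are the REINFORCE estimates and the estimator sees the full trajectories.*

Taking $\delta=1/16$ shows that the minimax expected error has order $\min\{1,\rho\}$ for all $n\ge3(q+1)$, whether or not $\Sigma$ is known. Thus heavy tails, correlations and ill-conditioning cost only a constant factor relative to white Gaussian noise.

A better analysis of Σ-GIRL could not give this rate.

**Proposition 4.1.** *For all $n,\sigma,s$ and $d\ge2q$, there is an instance of Assumption 3.1 with $\Sigma=\sigma^2I$ on which Σ-GIRL, run with the true covariance, satisfies $\mathbb E\|\widehat\omega_\Sigma-\omega^E\|\ge c\min\{1,dq\,\varepsilon^2\}$.*

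To guarantee a small constant error when $\sigma\ge s$, Σ-GIRL therefore needs order $dq\,\sigma^2/s^2$ trajectories, while I-GIRL needs order $\sqrt{dq}\,\sigma^2/s^2$.

### 4.2 A Convex Variant

Steps 3 and 4 take polynomial time. Indeed, (3) equals $\sum_{I\subseteq[L]}\binom L{|I|}^{-1}y_I$, where $y_\emptyset=x$ and $y_I=|I|^{-1}\sum_{i\in I}A_iy_{I\setminus\{i\}}$, and there are only $2^L\le2\sqrt q$ subsets.

*Convex I-GIRL* keeps these two steps. It uses $k=100(\ell+\lceil\log_2q\rceil)$ and replaces Steps 1 and 2 as follows. Choose $Z\in\mathbb R^{d\times\min\{d,kq\}}$ with orthonormal columns whose range contains the columns of all of $Y_1,\dots,Y_k$, and compute
$$\widehat M\in\arg\min_M\sum_{i=1}^k\|M-Z^TY_i'\|_{\rm nuc}.$$
This is a semidefinite program of polynomial size. It too requires no knowledge of $\Sigma$, $\sigma$ or $s$.

**Theorem 4.3.** *If $n\ge3\max\{k,\ell L\}$, Convex I-GIRL satisfies, for every $t\ge2$,*
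$$\mathbb P\big(\|\widehat\omega-\omega^E\|>Ct^2k^{3/2}\rho\big)\le3t^{-\ell}.$$
*In particular, with $\ell=3$ and $n\ge C\log(2q)$, its expected error is at most $C\rho\log^{3/2}(2q)$.*

## 5 Multiple-Expert I-GIRL

One reason to cluster experts by intention is that the members of a cluster can pool their data. Their policies may differ, so each new expert also brings a new unknown Jacobian. The next result quantifies the benefit of pooling within a given cluster.

**Corollary 5.1.** *Suppose $m$ independent experts share the weights $\omega^E$ and provide $n\ge3(q+1)$ trajectories each. Let their Jacobians be $G_1,\dots,G_m\in\mathbb R^{d\times q}$, with per-trajectory covariances of norm at most $\sigma^2$. Let $\bar s^2>0$ be the second smallest eigenvalue of $\frac1m\sum_jG_j^TG_j$. Then I-GIRL with $\ell=3$, run on the vertically stacked estimates, satisfies*
$$\mathbb E\|\widehat\omega-\omega^E\|\le\frac C{\sqrt m}\left(\sqrt{\frac{q\,\sigma^2}{\bar s^2n}}+\frac{\sqrt{dq}\,\sigma^2}{\bar s^2n}\right).$$

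No single expert needs to identify the reward. For the same stacked problem, (2) equals $4\sqrt{dq\,\sigma^2/(\bar s^2n)}$, which does not decrease with $m$.

## 6 Related Works

The closest IRL guarantee is (2). Other finite-sample results concern different models. Metelli et al. (2023) estimate the set of feasible rewards with a generative model. Schlaginhaufen and Kamgarpour (2026) obtain fast rates and a local lower bound for entropy-regularized IRL with access to the MDP.

The closest statistical result is Theorem 3 of Cai and Zhang (2018). For noise with i.i.d. sub-Gaussian entries, it bounds the angle between the true and empirical right singular subspaces by $C\rho$, so the form of our rate is theirs. Their lower bound covers rank at most $\min\{d/16,q/2\}$. Zhang et al. (2022) and Agterberg et al. (2022) allow heteroskedastic or partly dependent noise, while retaining light tails and some independence. Theorem 4.1 needs neither. It also controls the error on the simplex, which can exceed the angle by a factor of order $\sqrt q$.

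In econometric terms, (1) is a continuously updated GMM objective (Hansen et al., 1996). Newey and Windmeijer (2009) give its asymptotics with many weak moment conditions. Learning instruments on a separate sample goes back to Angrist and Krueger (1995). Xia et al. (2024) give non-asymptotic bounds for instrumental variables under boundedness conditions.

Several of our tools are borrowed. Lemma A.1 adapts the barrier potential of Batson et al. (2012), which Srivastava and Vershynin (2013) applied to random sums. Step 2 is a median-of-means estimator in the style of Lugosi and Mendelson (2019), and Step 4 is the selection rule studied by Hsu and Sabato (2016). The convex variant uses a geometric median (Minsker, 2015). Minsker (2018) obtained operator-norm bounds with a logarithmic factor by a different method.

Bias correction by high-order U-statistics appears in Robins et al. (2008), Kong and Valiant (2018), and Chang and Kuchibhotla (2026). Our variance bound for it rests on the isometry of Bargmann (1961). The lower bounds use Le Cam's method with two mixtures.

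## 7 Discussion and Conclusions

We determined the minimax rate of gradient-based batch IRL under a second-moment assumption. The number of policy parameters enters only through a term of order $1/n$, and knowing the covariance does not improve the worst-case rate.

Some limitations remain. Our constants are large, and we make no claim about empirical performance. Like (2), our bounds assume unbiased Jacobian estimates, so they do not include the error of behavioral cloning. Corollary 5.1 takes the cluster as given. Finally, we do not know whether the logarithm in Theorem 4.3 can be removed in polynomial time.

## A Proofs

Let $U\in\mathbb R^{d\times(q-1)}$ have orthonormal columns spanning the range of $G$.

A random matrix $E$ has *level* $v$ if it is centered and $\mathbb E\langle B,E\rangle^2\le v^2\|B\|_F^2$ for all $B$. For deterministic $B_1,B_2$, the matrix $B_1EB_2$ then has level $v\|B_1\|\|B_2\|$. Summing over its entries gives
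$$\mathbb E\|B_1EB_2\|_F^2\le v^2\|B_1\|_F^2\|B_2\|_F^2.\tag{4}$$
If $n\ge3m$, the noise in a mean of $\lfloor n/(3m)\rfloor$ of the $X_i$ has level $\sigma\sqrt{6m/n}$.

We also use a counting bound. Suppose each of $m$ events has probability at most $\pi\le1$ conditionally on the past. A union bound over subsets gives
$$\mathbb P(\text{at least }m/2\text{ of them occur})\le2^m\pi^{m/2}.\tag{5}$$

### A.1 Existence of a good subset

The first lemma shows that half of the blocks have a sum as small as a sum of Gaussian matrices would be.

**Lemma A.1.** *Let $E_1,\dots,E_k\in\mathbb R^{d\times q}$ be independent of level $v$, with $k\ge q$, and let $t\ge1$. With probability at least $1-t^{-k}$, there is $S\subseteq[k]$ with $|S|\ge k/2$ and*
$$\Big\|\sum_{i\in S}E_i\Big\|\le50tv\sqrt{2k(d+k)},\qquad\Big\|U^T\sum_{i\in S}E_i\Big\|\le100tvk.$$

*Proof.* Rescale so that the level is $\alpha=1/(50t)$. When $W^TW\prec bI$, write $\Phi_b(W)=\operatorname{tr}(bI-W^TW)^{-1}$.

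*One step.* Fix $W\in\mathbb R^{r\times q}$, $\Lambda\ge r$ and $b\le2\Lambda^2$ such that $W^TW\prec bI$ and $\Phi_b(W)\le1/\Lambda$. Let $E\in\mathbb R^{r\times q}$ have level $\alpha$. We claim that, with probability at least $1-306\alpha^2$,
$$(W+E)^T(W+E)\prec(b+\Lambda)I\quad\text{and}\quad\Phi_{b+\Lambda}(W+E)\le\Phi_b(W).\tag{6}$$

Put $R=((b+\Lambda)I-W^TW)^{-1}$ and $g=\Lambda\operatorname{tr}R^2$. Comparing eigenvalues gives $\operatorname{tr}R+g\le\Phi_b(W)$. Define
$$K_1=R^{1/2}(W^TE+E^TW)R^{1/2},\qquad K_2=R^{1/2}E^TER^{1/2},\qquad K=K_1+K_2.$$
From (4), $\|W\|^2\le2\Lambda^2$ and $\operatorname{tr}R\le1/\Lambda$, we obtain
$$\begin{aligned}
\mathbb E\|K_1\|_F^2&\le4\alpha^2\|W\|^2(\operatorname{tr}R)^2\le8\alpha^2,\\
\mathbb E\operatorname{tr}K_2&\le\alpha^2r\operatorname{tr}R\le\alpha^2,\\
\mathbb E(\operatorname{tr}RK_1)^2&=4\,\mathbb E\langle WR^2,E\rangle^2\le4\alpha^2\|W\|^2\operatorname{tr}R^4\le8\alpha^2g^2,\\
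\mathbb E\operatorname{tr}RK_2&=\mathbb E\|ER\|_F^2\le\alpha^2g,\\
\mathbb E\operatorname{tr}RK_1^2&=\mathbb E\|K_1R^{1/2}\|_F^2\le4\alpha^2\|W\|^2\operatorname{tr}R\,\operatorname{tr}R^2\le8\alpha^2g.
\end{aligned}$$
By Markov's inequality, outside an event of probability $(128+4+72+6+96)\alpha^2=306\alpha^2$,
$$\|K_1\|\le\tfrac14,\quad\|K_2\|\le\tfrac14,\quad\operatorname{tr}RK_1\le\tfrac g3,\quad2\operatorname{tr}RK_2\le\tfrac g3,\quad4\operatorname{tr}RK_1^2\le\tfrac g3.$$
The identity $(b+\Lambda)I-(W+E)^T(W+E)=R^{-1/2}(I-K)R^{-1/2}$ now gives the first part of (6). Since $\|K\|\le1/2$, $K^2\preceq2K_1^2+2K_2^2$ and $4K_2^2\preceq K_2$, we also have
$$(I-K)^{-1}\preceq I+K+2K^2\preceq I+K_1+2K_2+4K_1^2.$$
Hence $\Phi_{b+\Lambda}(W+E)=\operatorname{tr}R(I-K)^{-1}\le\operatorname{tr}R+g$. This proves the claim.

*Iteration.* Run two processes: one with increments $E_i$ and $r=d$, the other with increments $U^TE_i$ and $r=q-1$. In each, set $\Lambda=r+k$ and start from $W=0$ and $b=q\Lambda$, so that $\Phi_b(W)=1/\Lambda$.

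Accept index $i$ if (6) holds in both processes. In that case add the increments to $W$ and add $\Lambda$ to $b$. Otherwise change nothing. Throughout, $b\le(q+k)\Lambda\le2k\Lambda\le2\Lambda^2$, so the claim applies at every step.

Each index is rejected with conditional probability at most $612\alpha^2\le1/(4t^2)$. By (5), the accepted set has at least $k/2$ elements with probability at least $1-t^{-k}$. The final sums satisfy $\|W\|^2\le2k(r+k)$. Undoing the scaling proves the lemma. ∎

### A.2 The bias correction

The next lemma reduces the variance of (3) to a Gaussian computation, using only second moments of the data.

**Lemma A.2.** *Let $F:(\mathbb R^N)^L\to\mathbb R$ be symmetric and affine in each of its $L$ arguments. Let $f(z)=F(z,\dots,z)$, extended as a polynomial to $\mathbb C^N$. Let $\xi_1,\dots,\xi_L\in\mathbb R^N$ be independent of level $v$, let $\mu\in\mathbb R^N$, and put $\tau=v\sqrt{e/L}$. Then $F(\mu+\xi_1,\dots,\mu+\xi_L)$ has mean $f(\mu)$ and variance at most*
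$$\tau^2\,\mathbb E\|\nabla f(\mu+\tau\Gamma)\|^2,$$
*where $\Gamma$ has independent standard complex Gaussian coordinates, with $\mathbb E|\Gamma_j|^2=1$.*

*Proof.* Expand $F$ around $(\mu,\dots,\mu)$. By symmetry there are symmetric tensors $T_r$ such that
$$F=\sum_{r=0}^L\binom Lr^{-1}\sum_{|I|=r}\Big\langle T_r,\bigotimes_{i\in I}\xi_i\Big\rangle,\qquad f(\mu+h)=\sum_{r=0}^L\langle T_r,h^{\otimes r}\rangle.$$
Terms with different $I$ are orthogonal, and those with $I\neq\emptyset$ are centered. The second moment matrix of $\bigotimes_{i\in I}\xi_i$ is a tensor product of covariances, so its norm is at most $v^{2|I|}$. Also $L!/(L-r)!\ge(L!)^{r/L}\ge(L/e)^r$. Therefore
$$\operatorname{Var}F\le\sum_{r\ge1}\binom Lr^{-1}v^{2r}\|T_r\|_F^2\le\sum_{r\ge1}r!\,\tau^{2r}\|T_r\|_F^2.$$

Distinct monomials in $\Gamma$ are orthogonal, and $\mathbb E|\Gamma_j|^{2r}=r!$. It follows that $\mathbb E|\langle T,\Gamma^{\otimes r}\rangle|^2=r!\|T\|_F^2$ for every symmetric tensor $T$ of order $r$. Applying this to each partial derivative of $f$ gives
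$$\tau^2\,\mathbb E\|\nabla f(\mu+\tau\Gamma)\|^2=\sum_{r\ge1}r\cdot r!\,\tau^{2r}\|T_r\|_F^2,$$
which is at least the previous sum. ∎

**Lemma A.3.** *Fix $Z$ with orthonormal columns and $\widehat M$ such that $\|\widehat M-Z^TG\|\le\Delta$ and $\lambda:=s_{q-1}(\widehat M)>0$. For $t\ge1$, with probability at least $1-t^{-\ell}$, Steps 3 and 4 return $\widehat\omega$ with*
$$\|\widehat\omega-\omega^E\|\le C\,\frac{\Delta+t\sigma\sqrt{q\ell/n}}\lambda.$$

*Proof.* Since $\mathcal W$ has diameter $\sqrt2$, we may assume that the fraction on the right is below a small universal constant.

*The target.* We have $\|P\|=1/\lambda$ and $P\widehat M=I-xx^T$. The $A_i$ have mean $A=P(\widehat M-Z^TG)$, and $\|A\|\le\kappa:=\Delta/\lambda\le1/4$. From $G\omega^E=0$ we get $(I-A)\omega^E=(x^T\omega^E)x$. Since $I-A$ is invertible, $x^T\omega^E\ne0$ and
$$y:=(I-A)^{-1}x=\frac{\omega^E}{x^T\omega^E}.$$
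Thus $y=(\mathbf 1^Ty)\omega^E$, and $|\mathbf 1^Ty|\ge1$ because $\|\omega^E\|\le1$.

*Bias.* The vector (3) is symmetric and affine in each $A_i$, and its mean is $\bar y=\sum_{j=0}^LA^jx$. Since $\kappa^L\le1/q$,
$$\|\bar y-y\|_\circ\le\sqrt{q+1}\,\frac{\kappa^{L+1}}{1-\kappa}\le2\kappa.$$

*Variance.* The matrices $A_i-A$ have level $\sigma\sqrt{6\ell L/n}/\lambda$. Lemma A.2 therefore applies with $\tau=\sigma\sqrt{6e\ell/n}/\lambda$, in which $L$ has cancelled. For a unit vector $a$, let $f(B)=\sum_{j\le L}a^TB^jx$. The product rule gives $\|\nabla f(B)\|_F\le\sum_{j=1}^Lj\|B\|^{j-1}$ for complex $B$.

A real standard Gaussian $q\times q$ matrix has norm above $C(\sqrt q+u)$ with probability at most $2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Since $L\le q$, it follows that $(\mathbb E\|\Gamma\|^{2L})^{1/(2L)}\le C\sqrt q$. As $\tau\sqrt q$ is small, $(\mathbb E\|A+\tau\Gamma\|^{2L})^{1/(2L)}\le1/2$. Minkowski's inequality then gives
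$$\big(\mathbb E\|\nabla f(A+\tau\Gamma)\|_F^2\big)^{1/2}\le\sum_{j\ge1}j2^{1-j}=4.$$
So (3) has variance at most $16\tau^2$ in every unit direction. Its mean squared $\|\cdot\|_\circ$-distance from $\bar y$ is consequently at most $32q\tau^2$.

*Selection and normalization.* Let $r=2\kappa+12t\tau\sqrt q$. Each of the $\ell$ independent vectors (3) is farther than $r$ from $y$ in $\|\cdot\|_\circ$ with probability at most $1/(4t^2)$. By (5), with probability at least $1-t^{-\ell}$, more than half of them are within $r$ of $y$.

On this event the ball chosen in Step 4 has radius at most $2r$ and contains one of those vectors. Hence $h=\widehat y-y$ satisfies $\|h\|_\circ\le3r\le1/2$. It follows that $|\mathbf 1^T\widehat y|\ge1/2$ and
$$\Big\|\frac{\widehat y}{\mathbf 1^T\widehat y}-\omega^E\Big\|=\frac{\|h-(\mathbf 1^Th)\omega^E\|}{|\mathbf 1^T\widehat y|}\le3\|h\|_\circ\le9r.$$
Projection onto $\mathcal W$ does not increase this distance. ∎

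### A.3 Proofs of Theorem 4.1 and Corollary 5.1

*Proof of Theorem 4.1.* We may assume that $\zeta=t^2\sqrt\ell\,\rho$ is below a small universal constant. The noise in each $Y_i$ and $Y_i'$ has level $v=s\varepsilon\sqrt{6k}$. Since $k\le q\ell$, we have $t\varepsilon\sqrt k\le\zeta$.

*Some candidate is good.* Apply Lemma A.1 to $E_i=Y_i-G$. Let $\bar Y=G+\bar E$ be the average of the $Y_i$ over the resulting set $S$. With probability at least $1-t^{-k}$,
$$\|U^T\bar E\|\le Cts\varepsilon\sqrt k\le s/2,\qquad\|\bar E\|\le Cts\varepsilon\sqrt{d+k}\le s+Cts\varepsilon\sqrt d.$$
Take a unit vector $z\perp\omega^E$, so that $\|Gz\|\ge s$. The first inequality gives $\langle\bar Yz,Gz\rangle\ge\|Gz\|^2/2$. Since $\bar Yz$ lies in the range of $Z_S$,
$$\|Z_S^TGz\|\ge\frac{\langle\bar Yz,Gz\rangle}{\|\bar Yz\|}\ge\frac{\|Gz\|^2}{2(\|Gz\|+\|\bar E\|)}\ge\frac{s^2}{2(s+\|\bar E\|)}.$$
Hence
$$s_{q-1}(Z_S^TG)\ge\lambda_0:=\frac{cs}{t(1+\sqrt d\,\varepsilon)}.$$

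*All candidates are validated accurately.* Condition on the $Y_i$. By Chebyshev's inequality and (5), a given median in Step 2 differs from $a^TZ_S^TGb$ by more than $324tv$ with probability at most $(162t)^{-k}$. There are at most $2^k81^q\le162^k$ medians. So all of them are within $324tv$ of their targets with probability at least $1-t^{-k}$.

On this event, $|a^T(\widehat M_S-Z_S^TG)b|\le648tv$ on the nets. The operator norm is at most twice the maximum over two $1/4$-nets. Hence
$$\|\widehat M_S-Z_S^TG\|\le\Delta:=1296tv\quad\text{for every }S.$$

*Conclusion.* We have
$$\frac{\Delta+t\sigma\sqrt{q\ell/n}}{\lambda_0}\le Ct^2\sqrt{q\ell}\,\varepsilon(1+\sqrt d\,\varepsilon)=C\zeta.$$
By Weyl's inequality, the selected pair satisfies $s_{q-1}(\widehat M)\ge\lambda_0-\Delta\ge\lambda_0/2$. Apply Lemma A.3 conditionally on the $Y_i$ and $Y_i'$. The error is at most $C\zeta$, and the total failure probability is at most $2t^{-k}+t^{-\ell}\le3t^{-\ell}$.

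For $\ell=3$, the condition $n\ge3(q+1)$ suffices because $3\lceil\log_4q\rceil\le q+1$. The error then exceeds $Cu\rho$ with probability at most $3u^{-3/2}$ for all $u\ge4$. Integrating gives the bound in expectation. The last statement of the theorem follows by taking $t=2$. ∎

*Rank-one estimates.* If $X_1$ has rank at most one, Jensen's inequality and (4) give
$$\|G\|_{\rm nuc}^2\le\mathbb E\|U^TX_1\|_{\rm nuc}^2=\mathbb E\|U^TX_1\|_F^2\le\|G\|_F^2+q(q-1)\sigma^2.$$
Since $\|G\|_{\rm nuc}^2-\|G\|_F^2\ge(q-1)(q-2)s^2$, we get $\sigma^2\ge s^2/3$ for $q\ge3$. If also $n<3(q+1)$, then $q\varepsilon^2\ge1/12$. Hence $\rho\ge12^{-1/2}$ and $4\sqrt{dq}\,\varepsilon>\sqrt2$, as claimed in Section 4.1.

*Proof of Corollary 5.1.* Stack the $i$-th estimates of the $m$ experts into one $md\times q$ matrix. Its covariance is block diagonal up to a permutation, so it has norm at most $\sigma^2$. Its mean annihilates $\omega^E$ and has $(q-1)$-th singular value $\sqrt m\,\bar s$. Apply Theorem 4.1. ∎

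### A.4 Proof of Theorem 4.2

Let $d_0=d-q+2$ and $w=(0,1,\dots,1)^T/\sqrt{q-1}$. Let the columns of $V\in\mathbb R^{q\times(q-2)}$ be an orthonormal basis of $\{e_1,w\}^\perp$. For $u\in[0,1]$ and $\xi\in\{\pm1\}^{d_0}$, set
$$G_{u,\xi}=s\begin{pmatrix}V^T\\ d_0^{-1/2}\,\xi\,(w-ue_1)^T\end{pmatrix},\qquad\omega_u=\frac{e_1+uw}{1+u\sqrt{q-1}}\in\mathcal W.$$
Then $G_{u,\xi}\omega_u=0$ and $s_{q-1}(G_{u,\xi})\ge s$. Comparing first coordinates gives $\|\omega_u-\omega_0\|\ge\frac12\min\{1,u\sqrt{q-1}\}$.

Let $\mathbb P_u$ be the law of the data when $\xi$ is drawn uniformly. In both classes we will show that
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le Cu^2/\eta^2,\qquad\eta=\max\{\varepsilon,\sqrt{d_0}\,\varepsilon^2\}.\tag{7}$$

To deduce the theorem, choose $u=\min\{1,c\eta\sqrt{\log(1/\delta)}\}$, so that the divergence is at most $\frac12\log(1/\delta)$. The larger error probability of any test between two laws is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Here this is at least $\sqrt\delta/4\ge\delta$. So on some instance, with probability at least $\delta$, the error is at least
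$$\tfrac12\|\omega_u-\omega_0\|\ge c\min\{1,\eta\sqrt{q\log(1/\delta)}\}.$$
If $\sqrt q\,\varepsilon\ge1$, this minimum is $1$. Otherwise $\sqrt d\,\varepsilon^2\le(\sqrt{d_0}+\sqrt q)\varepsilon^2\le2\eta$, so $\rho\le3\sqrt q\,\eta$. The theorem follows in both cases, and it remains to prove (7).

**(a) Gaussian noise.** The matrix $\sqrt n\bar X/\sigma$ is sufficient. Express its rows in the basis $(V,w,e_1)$. The only entries whose law depends on $(u,\xi)$ form $d_0$ independent pairs
$$(y_i,z_i)\sim\mathcal N\big(\xi_i\mu(1,-u),I_2\big),\qquad\mu^2=1/(d_0\varepsilon^2).$$
The law of $y_i$ does not depend on $u$, and $\mathbb E[\xi_i\mid y_i]=\tanh(\mu y_i)$. Under $\mathbb P_0$, the variable $z_i$ is standard normal and independent of $y_i$. Integrating over $z_i$, the $\chi^2$-divergence for one pair satisfies
$$1+\chi^2=\cosh(u^2\mu^2)+\mathbb E[\tanh^2(\mu y_i)]\sinh(u^2\mu^2).$$
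The expectation is at most $\min\{1,\mu^2(1+\mu^2)\}\le\min\{1,2\mu^2\}$. Using $\log\cosh a\le a^2/2$ and $\tanh a\le a$, we get
$$\log(1+\chi^2)\le\min\{u^2\mu^2,3u^2\mu^4\}.$$
Since $\mathrm{KL}\le\log(1+\chi^2)$, multiplying by $d_0$ proves (7).

**(b) Finite MDPs.** Fix $\gamma\in(0,1)$, and let $\nu=\sigma/2$ and $\beta=s/\nu\le1/2$. The initial state $i$ is uniform on $[d_0]$. The actions are pairs $(b,a)\in\{\pm1\}^{q-2}\times\{\pm1\}$, and
$$\pi_\theta(b,a\mid i)\propto e^{\theta^Tg},\qquad g=(b,\sqrt{d_0}\,a\,e_i)\in\mathbb R^d.$$
The expert plays $\theta^E=0$, where the score equals $g$. The next state is $(b,y,z)$, where $(y,z)\in\{\pm1\}^2$ has probability $\frac14(1+\beta a\xi_i(y-uz))$. The features at this state are $\varphi/\gamma$, with
$$\varphi=sVb+\nu(yw+ze_1).$$
The process is then absorbed. All other features are zero, and the policy is uniform outside the initial states.

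Given $(i,b,a)$, the pair $(y,z)$ has mean $\beta a\xi_i(1,-u)$ and second moment matrix $I_2$. Every action therefore has expected return zero under $\omega_u$, so the expert is optimal. The REINFORCE estimate $X=g\varphi^T$ has mean $G_{u,\xi}$.

To bound its covariance, split a test matrix $B$ into four blocks, using the basis $(V,w,e_1)$:
$$\langle B,X\rangle=s\,b^TB_{11}b+\nu\,b^TB_{12}\tbinom yz+s\sqrt{d_0}\,a\,e_i^TB_{21}b+\nu\sqrt{d_0}\,a\,e_i^TB_{22}\tbinom yz.$$
The four variances are at most $2s^2$, $\nu^2$, $s^2$ and $\nu^2$ times the squared Frobenius norms of the respective blocks. By Cauchy–Schwarz, $\|\Sigma\|\le3s^2+2\nu^2\le\sigma^2$. Thus Assumption 3.1 holds.

We now prove (7). Replace $(y,z)$ by $(ay,az)$. The actions are then independent of the other variables and can be discarded. Given $\xi$, the $\chi^2$-divergence for one trajectory is $u^2\beta^2/(1-\beta^2)$. By convexity and $n\beta^2=4/\varepsilon^2$,
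$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le2nu^2\beta^2=8u^2/\varepsilon^2.$$
This proves (7) when $n\beta^2>d_0$.

Suppose instead that $n\beta^2\le d_0$, and condition on the initial states. Data from different initial states are then independent. For a state visited $N$ times, the density with respect to the uniform law is
$$p_u=\frac12\sum_{\pm}\prod_{j=1}^N\big(1\pm\beta(y_j-uz_j)\big).$$
Let $c_N(r)=\frac12[(1+r)^N+(1-r)^N]$. Under the uniform law, $\mathbb E\,p_up_{u'}=c_N(\beta^2(1+uu'))$. The polynomial $c_N$ has nonnegative coefficients and $c_N'(0)=0$, so
$$\mathbb E(p_u-p_0)^2=c_N(\beta^2(1+u^2))-c_N(\beta^2)\le2u^2\beta^4N(N-1)(1+2\beta^2)^{N-2}.$$
The AM–GM inequality gives $p_0\ge(1-\beta^2)^{N/2}$. Since $\beta\le1/2$, the $\chi^2$-divergence for this state is at most
$$3u^2\beta^4N(N-1)(1+4\beta^2)^{N-2}.$$
For $N\sim\mathrm{Bin}(n,1/d_0)$, its expectation is at most $3e^4u^2\beta^4(n/d_0)^2$. Summing over the states gives $\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le48e^4u^2/(d_0\varepsilon^4)$. Together with the previous bound, this proves (7). ∎

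### A.5 Proof of Proposition 4.1

Let the first $q-1$ rows of $G$ be $se_2^T,\dots,se_q^T$ and let the other rows be zero, so that $\omega^E=e_1$. Let
$$X=G+B\sigma\sqrt{nd}\,e_jr^T,$$
where $B\sim\mathrm{Bernoulli}(1/n)$, $j$ is uniform on $[d]$, and $r$ is uniform on $\{\pm1\}^q$, all independent. Then $\mathbb EX=G$ and $\Sigma=\sigma^2I$.

With probability at least $1/(4e)$, exactly one of the $n$ samples has $B=1$, and that sample has $j\ge q$ and $N:=|\{i\ge2:r_i=-r_1\}|\ge(q-1)/2$. We work on this event.

Write $\omega\propto(1,h)$ with $h\ge0$. Put $a=d\varepsilon^2$ and $\tilde r=r_1(r_2,\dots,r_q)$. The objective (1) is proportional to
$$F(h)=\frac{\|h\|^2+a(1+\tilde r^Th)^2}{1+\|h\|^2}.$$
Let $m_0=aN/(1+aN)$. Spreading mass $m_0$ evenly over the $N$ negative coordinates of $\tilde r$ gives $F\le a(1-m_0)$. On the other hand, if $m=\|h\|_1\le1$, then
$$F(h)\ge\frac{a(1-m)^2}{1+m^2}\ge a(1-2m).$$
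Every minimizer therefore has $\|h\|_1\ge m_0/2$, or else has $\omega_1=0$. In both cases
$$\|\widehat\omega_\Sigma-e_1\|\ge1-(\widehat\omega_\Sigma)_1\ge m_0/3\ge\tfrac1{24}\min\{1,dq\,\varepsilon^2\}.\qquad∎$$

### A.6 Proof of Theorem 4.3

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If $\Pi_1,\dots,\Pi_k$ are independent orthogonal projectors on $\mathbb R^N$ with $\mathbb E\Pi_i\preceq\pi I$, then for $a\ge\pi$,
$$\mathbb P\Big(\Big\|\frac1k\sum_i\Pi_i\Big\|\ge a\Big)\le N(e\pi/a)^{ak}.$$

Let $Q_1,\dots,Q_k\succeq0$ be independent, of dimension $N\le(k+1)q$, with $\mathbb EQ_i\preceq r^2I$. Let $\Pi_i$ be the spectral projector of $Q_i$ for the eigenvalues above $(10tr)^2$. Then $\mathbb E\Pi_i\preceq I/(100t^2)$, so
$$\Big\|\frac1k\sum_i\Pi_i\Big\|\le\frac1{36}\tag{8}$$
fails with probability at most $Nt^{-k/18}\le t^{-\ell}$. The last inequality uses $t\ge2$, $\ell+\log_2q\le k/100$, and $\log_2(k+1)\le k/18-k/100$, which holds for $k\ge200$.

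We may assume that $\zeta=t^2k^{3/2}\rho$ is below a small universal constant. Put $v=s\varepsilon\sqrt{6k}$.

*The instrument.* Choose $B\in\mathbb R^{q\times(q-1)}$ with $GB=U$ and $\|B\|\le1/s$. With $E_i=Y_i-G$, apply (8) to
$$Q_i=B^TE_i^T\big(UU^T/q+I/d\big)E_iB,\qquad r^2=2v^2/s^2.$$
By the definition of $\Pi_i$,
$$\|U^TE_iB(I-\Pi_i)\|\le10tr\sqrt q,\qquad\|E_iB(I-\Pi_i)\|\le10tr\sqrt d.$$
On the event (8), the matrix $T=\frac1k\sum_iY_iB(I-\Pi_i)$ therefore satisfies
$$\|U^TT-I\|\le\tfrac1{36}+10tr\sqrt q\le\tfrac12,\qquad\|T\|\le1+10tr\sqrt d.$$
Its columns lie in the range of $Z$. Hence $\|z\|/2\le\|T^TUz\|\le\|T\|\|Z^TUz\|$ for every $z$. It follows that
$$s_{q-1}(Z^TG)\ge\frac s{2\|T\|}\ge\lambda_0:=\frac{cs}{t\sqrt k\,(1+\sqrt d\,\varepsilon)}.$$

*The median.* Condition on $Z$. Write $\mathcal H(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$ and $\Xi_i=\mathcal H(Z^T(Y_i'-G))$. Apply (8) anew, with $Q_i=\Xi_i^2$ and $r^2=kqv^2$. The new projectors satisfy $\|\Xi_i(I-\Pi_i)\|\le10tr$.

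Let $H=\mathcal H(\widehat M-Z^TG)$ and suppose that $h=\|H\|>0$. The spectrum of $H$ is symmetric, so there is a unit vector $z$ with $Hz=hz$. Let $T_i=H-\Xi_i$, and let $\Pi_i^-$ be the spectral projector of $T_i$ for its nonpositive eigenvalues.

By optimality of $\widehat M$, there are subgradients $D_i$ of the nuclear norm at $\widehat M-Z^TY_i'$ with $\sum_iD_i=0$. Each $\mathcal H(D_i)$ is a symmetric contraction with $\operatorname{tr}(\mathcal H(D_i)T_i)=\|T_i\|_{\rm nuc}$. It must therefore act as the identity on the positive eigenspaces of $T_i$. Hence $z^T\mathcal H(D_i)z\ge1-2\|\Pi_i^-z\|^2$, and summing gives
$$\frac1k\sum_i\|\Pi_i^-z\|^2\ge\frac12.\tag{9}$$

Put $z_i=(I-\Pi_i)z$. Since $(T_i-hI)z_i=-(H-hI)\Pi_iz-\Xi_iz_i$,
$$h\|\Pi_i^-z_i\|\le\|(T_i-hI)z_i\|\le2h\|\Pi_iz\|+10tr.$$
Thus $\|\Pi_i^-z\|\le3\|\Pi_iz\|+10tr/h$. By (8), (9) and Minkowski's inequality, $1/\sqrt2\le1/2+10tr/h$. We conclude that
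$$\|\widehat M-Z^TG\|=h\le\Delta:=50tv\sqrt{kq}.$$

*Conclusion.* Since $\ell\le k$, we have $(\Delta+t\sigma\sqrt{q\ell/n})/\lambda_0\le C\zeta$. In particular $s_{q-1}(\widehat M)\ge\lambda_0/2$. Lemma A.3 gives an error of at most $C\zeta$, with total failure probability at most $3t^{-\ell}$. The bound in expectation follows by integration, as in Appendix A.3. ∎
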